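\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}

\title{Prediction against the convex hull of the experts in geodesic spaces of non-positive curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a geodesic space of non-positive curvature, exponential weights compete with the best of $K$ experts exactly as in Euclidean space. We ask whether a forecaster can also compete with the geodesic convex hull of the experts. Already for $K=3$ it cannot: in one fixed bounded two-dimensional space, every forecaster has linear regret. For the squared distance in a ball of radius one, ignoring the experts guarantees regret at most $T$ after $T$ rounds. We show that the worst-case minimax regret is $T(1-\Theta(1/\ln^2K))$ for large $T$, with the upper bound achieved by exponential weights. For three experts, geodesic averages nested to depth $O(\ln^2T)$ suffice to force linear regret, and convex aggregation has no uniform rate of convergence. Even on a tripod, the regret is at least of order $T^{1/3}$.
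\end{abstract}

\section{Introduction}

The theory of aggregation distinguishes two basic tasks: doing as well as the best of $K$ predictors, and doing as well as the best element of their convex hull \citep{Nem00,Tsy03}. In Euclidean space, and for fixed $K$, the two are about equally hard. \citet{Par20} showed that the guarantees for the first task carry over to NPC spaces, that is, complete geodesic spaces of non-positive curvature. His treatment of aggregation rests on the observation that predictors with values in an NPC space form an NPC space themselves. They therefore have a convex hull, and the second task makes sense too. To our knowledge it has not been studied.

We show that the second task is impossible in general, and we determine how little can be saved. When $K$ is large, the convex hull is almost as hard to compete with as an oracle that knows every outcome in advance.

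\subsection{Prediction against the convex hull}

An \emph{NPC ball} is an NPC space $(\M,d)$ with a point $o$ such that $d(o,\cdot)\le1$. In round $t$, a forecaster sees the advice $m_t=(m_{1,t},\dots,m_{K,t})\in\M^K$ of $K$ experts and chooses $\hat m_t\in\M$. It then sees the outcome $z_t\in\M$ and pays $d^2(\hat m_t,z_t)$.

Write $x\#_sy$ for the point at parameter $s\in[0,1]$ on the geodesic from $x$ to $y$. A \emph{rule} is an expression built from $K$ variables with these operations, such as $(x_1\#_{1/2}x_2)\#_{1/3}x_3$. Formally, $\F_{K,0}$ consists of the $K$ variables, and
\[
\F_{K,h+1}:=\F_{K,h}\cup\{\varphi\#_s\psi:\ \varphi,\psi\in\F_{K,h},\ s\in[0,1]\},\qquad \F_K:=\bigcup_{h\ge0}\F_{K,h}.
\]
The rules in $\F_{K,h}$ are said to have depth at most $h$. A rule defines a map $\M^K\to\M$ in every NPC space. The sequences $(\varphi(m_t))_{t\le T}$, $\varphi\in\F_K$, form exactly the convex hull in $\M^T$ of the $K$ sequences of advice. The regret against this hull is
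\[
R_T:=\sum_{t=1}^Td^2(\hat m_t,z_t)-\inf_{\varphi\in\F_K}\sum_{t=1}^Td^2(\varphi(m_t),z_t).
\]
Let $V_T(\M,K)$ be the infimum over forecasters of the supremum of $R_T$ over advice and outcomes. We write $V_T(\M,K,h)$ when $\F_K$ is replaced by $\F_{K,h}$. We write $V^0_T(\M,K)$ for the realizable case, in which the supremum is restricted to sequences on which some rule has zero loss. Always predicting $o$ shows that these quantities are at most $T$.

\subsection{Exponential weights and earlier work}

The exponentially weighted average (EWA) forecaster of \citet{Par20} gives each expert a weight proportional to $e^{-\beta L}$, where $L$ is its past cumulative loss, and predicts the weighted barycenter of the advice. We use the following guarantee.

\begin{thm}[\citealp{Par20}, Corollary 2.7 and Theorem 3.2]
\label{thm:ewa}
In an NPC ball, the cumulative loss of the EWA forecaster with $N$ experts and $\beta=1/8$ exceeds that of the best expert by at most $8\ln N$.
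\end{thm}

In a Hilbert space a rule is determined by the weights it gives to the experts, and classical algorithms give $V_T=O(\min\{K\ln T,\sqrt{T\ln K}\})$ \citep{CesLug06,HazAgaKal07}. In any NPC ball, barycenters depend on their weights in a Lipschitz way \citep[Theorem 6.3]{Stu03}. Theorem \ref{thm:ewa}, applied to a grid of weights, thus gives regret $O(K\ln T)$ against weighted barycenters of the experts. These can, however, form a small part of the convex hull \citep{GLLN24}. Regret against a fixed point of a geodesic space is studied by \citet{Par21}.

The closest earlier results are geometric. Answering a question of Gromov, \citet{Goo26} constructed a finite subset of an NPC space whose closed convex hull is not compact. \citet{Lyt26} and Goodwin, in a revised version, reduced the set to three points. Both use cones over graphs of large girth, grown greedily by attaching arcs whose lengths, from one generation to the next, are square-summable but not summable. A related idea appears in \citet{Mon16}. Our lower bounds are built on their construction.

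Non-compactness alone does not imply a large regret. If the advice is constant in time, the regret is logarithmic whatever the hull (Remark \ref{rem:constant}). We add three ingredients. The first is a gluing of copies of a graph, which lets one rule take arbitrarily prescribed signs on many different tuples of advice. The second is a construction with growing degrees, which reaches $2^n$ separated points at depth $O(\ln^2n)$, whereas the bounded-degree graphs above need at least of order $n$ generations. The third is an inequality valid in all NPC spaces, which shows that our examples have the optimal order of dependence on $K$.

\subsection{Organisation of the paper}

The geometric background is in Section \ref{sec:geom}. Subsection \ref{sub:hull} states two results on convex hulls, from which Subsections \ref{sub:regret} and \ref{sub:depth} derive the regret bounds. Subsections \ref{sub:agg} and \ref{sub:tree} treat convex aggregation, compact spaces and trees. The proofs are in Appendix \ref{sec:proofs}.

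\section{Geometric preliminaries}
\label{sec:geom}

The facts in this section are standard; see \citet{BriHaf99} and \citet{Stu03}.

\subsection{NPC spaces}

\begin{defi}
A complete geodesic space $(M,d)$ is an NPC space if, for every $p\in M$ and every geodesic $s\mapsto x\#_sy$,
\begin{equation}
\label{eq:npc}
d^2(p,x\#_sy)\le(1-s)d^2(p,x)+sd^2(p,y)-s(1-s)d^2(x,y).
\end{equation}
\end{defi}

Geodesics in an NPC space are unique and satisfy
\begin{equation}
\label{eq:conv}
d(x\#_sy,x'\#_sy')\le(1-s)d(x,x')+sd(y,y').
\end{equation}
In particular, distance functions are convex, and every rule is $1$-Lipschitz on $M^K$ with the maximum metric.

\subsection{Convex hulls in $L^2$ spaces}

The convex hull of $x_1,\dots,x_K$ is the smallest set that contains them and is stable under all the operations $\#_s$. It equals $\{\varphi(x_1,\dots,x_K):\varphi\in\F_K\}$.

For a probability measure $\mu$, the space $L^2(\mu;M)$ with metric $\bar d^2(f,g)=\int d^2(f,g)\,\mathrm d\mu$ is an NPC space, and its geodesics are computed pointwise \citep[Proposition 3.10]{Stu03}. The convex hull of $f_1,\dots,f_K$ therefore consists of the functions $x\mapsto\varphi(f_1(x),\dots,f_K(x))$. We regard $M^T$ as the case where $\mu$ is uniform on $\{1,\dots,T\}$.

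\subsection{Cones over graphs}

Let $\Gamma$ be a finite metric graph with path metric $d_\Gamma$, taken to be $+\infty$ between different components. Its girth is the least length of a simple cycle. Let $B(\Gamma)$ be the set $[0,1]\times\Gamma$, with $\{0\}\times\Gamma$ collapsed to a point $o$, and with metric
\[
d^2((a,u),(b,v))=a^2+b^2-2ab\cos\big(\min\{d_\Gamma(u,v),\pi\}\big).
\]
The next statement is Berestovskii's theorem in the case of graphs \citep[Theorem II.3.14 and Chapter II.5]{BriHaf99}.

\begin{thm}
\label{thm:cone}
If $\Gamma$ has girth at least $2\pi$, then $B(\Gamma)$ is an NPC ball.
\end{thm}

In such a graph, a simple path of length $\alpha<\pi$ is isometrically embedded. The part of $B(\Gamma)$ over it is then a convex subset isometric to a planar sector of angle $\alpha$. If $d_\Gamma(u,v)\ge\pi$, the radii over $u$ and $v$ form a geodesic segment of length $2$.

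Call $\Gamma$ \emph{rational} if its edge lengths lie in $\pi\mathbb Q$. There are countably many such graphs.

\begin{defi}
The space $\M_*$ is obtained by gluing at $o$ all the balls $B(\Gamma)$, where $\Gamma$ is finite, rational and of girth at least $2\pi$.
\end{defi}

Thus $\M_*$ is a separable NPC ball made of countably many compact two-dimensional pieces.

\section{Results}

\subsection{The convex hull of $K$ points}
\label{sub:hull}

\begin{defi}
We say that $K$ experts \emph{shatter $n$ points with margin $r$ at depth $h$} if some piece $B(\Gamma)$ of $\M_*$ contains a geodesic segment, identified isometrically with $[-1,1]$, and there are tuples $m_1,\dots,m_n\in B(\Gamma)^K$ with the following property. For every $\sigma\in\{-1,1\}^n$, there is a rule $\varphi_\sigma$ of depth at most $h$ such that
\[
\varphi_\sigma(m_t)=r\sigma_t\qquad(1\le t\le n).
\]
\end{defi}

Our first result gives a margin that does not depend on $n$.

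\begin{thm}
\label{thm:shatter}
There is an absolute constant $C_0$ such that, for all $K\ge3$ and $n\ge2$, $K$ experts shatter $n$ points
\begin{enumerate}
\item with margin $r_K:=\exp(-C_0/\ln K)$ at depth $C_0\ln K\,\ln^2n$;
\item with margin $\exp(-C_0-C_0\ln^2n/h)$ at depth $h$, for every integer $h\ge C_0\ln n$.
\end{enumerate}
\end{thm}

We have not tried to optimize $C_0$, and the value of $r_3$ given by the proof is very small. On the other hand, $r_K\to1$ as $K\to\infty$. The second result limits the possible speed of this convergence.

\begin{thm}
\label{thm:cover}
Let $x_1,\dots,x_K$ be points of an NPC ball, with $K\ge2$. Every point $y$ of their closed convex hull satisfies
\[
\min_kd^2(y,x_k)\le2\ln K\,\big(1-d^2(o,y)\big).
\]
In particular, $y$ is within distance
\[
\rho_K:=\Big(1-\frac1{1+2\ln K}\Big)^{1/2}
\]
of one of the points $o,x_1,\dots,x_K$.
\end{thm}

The proof uses the function
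\begin{equation}
\label{eq:phi}
\Phi_\lambda(y):=-\frac1\lambda\ln\Big(\frac1K\sum_{k=1}^Ke^{-\lambda d(y,x_k)}\Big).
\end{equation}
By the Gibbs variational principle, this is the trade-off between Wasserstein distance and relative entropy that appears in \citet[Remark 3.8]{Par20}, for a uniform prior. We show that $\Phi_\lambda+\frac\lambda2d^2(o,\cdot)$ is geodesically convex.

\begin{rem}
Both $1-r_K$ and $1-\rho_K$ are of order $1/\ln K$. Our construction also gives $K$ points whose hull contains arbitrarily many points at mutual distance at least $2r_K$ (see the end of Subsection \ref{sub:proofshatter}). So the covering radius in Theorem \ref{thm:cover} cannot be brought below $r_K$ with any number of centers that depends only on $K$.
\end{rem}

\subsection{The minimax regret}
\label{sub:regret}

\begin{thm}
\label{thm:main}
Let $K\ge3$ and $T\ge2$.
\begin{enumerate}
\item In the space $\M_*$,
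\[
V_T(\M_*,K)\ge\big(1-(1-r_K)^2\big)T\qquad\mbox{and}\qquad V_T^0(\M_*,K)\ge r_K^2T.
\]
\item In every NPC ball, run the EWA forecaster with $\beta=1/8$ on the $K$ experts and the constant expert $o$. Then
\[
R_T\le\big(1-(1-\rho_K)^2\big)T+8\ln(K+1).
\]
In the realizable case, $R_T\le\rho_K^2T+8\ln(K+1)$.
\end{enumerate}
Consequently there are absolute constants $c,C>0$ such that, for $T\ge C\ln^3K$,
\[
\frac c{\ln^2K}\le1-\sup_\M\frac{V_T(\M,K)}T\le\frac C{\ln^2K},\qquad
\frac c{\ln K}\le1-\sup_\M\frac{V^0_T(\M,K)}T\le\frac C{\ln K},
\]
where the suprema run over all NPC balls.
\end{thm}

Since $r_3>0$, three experts force linear regret, even when some rule predicts every outcome exactly. In the lower bounds, the outcomes are fair coin flips between two fixed points, and the whole sequence of advice may be announced in advance.

\begin{rem}
\label{rem:constant}
The advice must vary with time. Let $b_t$ be the barycenter of $z_1,\dots,z_t$, with $b_0=o$. The contraction property of barycenters \citep[Theorem 6.3]{Stu03} gives $d(b_{t-1},b_t)\le2/t$, and the loss is $4$-Lipschitz. By the follow-the-leader inequality \citep[Lemma 3.1]{CesLug06}, the forecaster $\hat m_t=b_{t-1}$ has regret at most $8(1+\ln T)$ against all constant predictions.
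\end{rem}

\subsection{Rules of bounded depth}
\label{sub:depth}

The rules that force a large regret need not be deeply nested.

\begin{thm}
\label{thm:depth}
Let $T\ge2$. For every NPC ball $\M$ and all integers $K\ge2$ and $h\ge1$,
\[
V_T(\M,K,h)\le2^{h+3}\ln\big(K(hT+1)\big)+4.
\]
If $K\ge3$ and $h\ge C_0\ln T$, then
\[
V_T(\M_*,K,h)\ge T\exp\Big(-C_0-\frac{C_0\ln^2T}h\Big).
\]
\end{thm}

For fixed $K\ge3$, the transition therefore occurs at depth of order $\ln T$. The regret in $\M_*$ is at most $T^{o(1)}$ when $h/\ln T\to0$, and it is $T^{1-o(1)}$ when $h/\ln T\to\infty$. It is linear when $h\ge\ln^2T$. We do not know whether depth $O(\ln T)$ already forces linear regret.

The convex hull of two points of $\M^T$ is a geodesic. Hence $V_T(\M,2)=V_T(\M,2,1)=O(\ln T)$, and the assumption $K\ge3$ is necessary.

\subsection{Discussion: On convex aggregation}
\label{sub:agg}

Let $f_1,\dots,f_K:\mathcal X\to\M$ be measurable predictors with values in a separable NPC ball. An estimator $\hat f_n$ is computed from $n$ independent copies of a pair $(X,Y)\in\mathcal X\times\M$ with law $P$, and is evaluated on a further independent copy. It is not required to lie in the convex hull. Its excess risk is
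\[
\mathcal E(\hat f_n,P):=\E\,d^2(\hat f_n(X),Y)-\inf_{f\in\mathrm{conv}\{f_1,\dots,f_K\}}\E\,d^2(f(X),Y).
\]
For real-valued regression and fixed $K$, the optimal rate is of order $1/n$ \citep{Tsy03}.

\begin{cor}
\label{cor:agg}
Let $K\ge3$. There are predictors $f_1,\dots,f_K:\mathbb N\to\M_*$ such that, for every $n$ and every estimator,
\[
\sup_P\mathcal E(\hat f_n,P)\ge1-(1-r_K)^2>0.
\]
Conversely, for any predictors with values in any separable NPC ball, there is an estimator with
\[
\sup_P\mathcal E(\hat f_n,P)\le1-(1-\rho_K)^2+\frac{8\ln(K+1)}{n+1}.
\]
\end{cor}

\subsection{Discussion: On compact spaces and trees}
\label{sub:tree}

Compactness restores sublinear regret, but gives no rate.

\begin{cor}
\label{cor:compact}
If $\M$ is a compact NPC ball, then $V_T(\M,K)=o(T)$ for every $K$. For every positive sequence $\varepsilon_T\to0$, there is a compact two-dimensional NPC ball with $V_T(\M,3)\ge\varepsilon_TT$ for all large $T$.
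\end{cor}

The Euclidean rate fails even in the simplest branching space. The tripod $\mathcal T$ consists of three unit segments glued at $o$. Identify two of them with $[-1,1]$, and let $e(x)$ be the point of the third at distance $x$ from $o$.

\begin{thm}
\label{thm:tripod}
Let $f:[0,1]\to[-1,1]$ be $\frac12$-Lipschitz with $f(1)=0$. Then $f$ is a uniform limit of functions $x\mapsto\varphi(e(x),-1,1)$ with $\varphi\in\F_3$. Moreover, for all $T\ge1$,
\[
V_T(\mathcal T,3)\ge\tfrac15\lfloor T^{1/3}\rfloor.
\]
\end{thm}

The rules used for this lower bound are inductive means, in the sense of \citet{Stu03}, of one list taken in different orders. In a Hilbert space they would all equal $\frac12x_1+\frac14x_2+\frac14x_3$. On the tripod, the order of averaging encodes a Lipschitz function.

After scaling, the proof applies in every NPC ball that contains an isometric tripod. This includes balls around the origin in the spaces of phylogenetic trees of \citet{BHV01}. We do not know whether the exponent $1/3$ is optimal for the tripod.

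\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:shatter}}
\label{sub:proofshatter}

A \emph{network} is a finite metric graph built as follows. We start from finitely many isolated points, called inputs. We then repeatedly attach a new arc of length less than $\pi$ between two distinct points already present. Inputs have \emph{depth} $0$ and \emph{gain} $1$. An interior point $w$ of an arc of length $\alpha$, attached at $u$ and $v$, has
\[
\mathrm{depth}(w):=1+\max\{\mathrm{depth}(u),\mathrm{depth}(v)\},\qquad
\mathrm{gain}(w):=\cos(\alpha/2)\min\{\mathrm{gain}(u),\mathrm{gain}(v)\}.
\]
A \emph{$(K,N,h,r)$-network} has $K$ inputs, girth at least $2\pi$, and $N$ marked points called outputs. The outputs must have mutual distances at least $2\pi$, depth at most $h$ and gain at least $r$. We also require the graph to be rational when the inputs, the outputs and the ends of the arcs are taken as vertices. We are free to add isolated inputs and to unmark outputs.

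\begin{lem}
\label{lem:compose}
Identifying the outputs of a $(K,N,h,r)$-network with the inputs of an $(N,N',h',r')$-network gives a $(K,N',h+h',rr')$-network.
\end{lem}

\begin{proof}
The bounds on depth and gain follow by induction over the arcs of the second network. Consider a simple cycle contained in neither network, or a simple path between two new outputs that is not contained in the second network. It has a subpath in the first network joining two distinct outputs of that network. Its length is thus at least $2\pi$. All other simple cycles, and all other simple paths between new outputs, have length at least $2\pi$ by assumption.
\end{proof}

The next lemma is \citet[Proposition 3.2]{Lyt26} in our notation. We recall the argument, starting from the initial graph of \citet{Goo26}, so that the lengths are rational.

\begin{lem}
\label{lem:base}
For every $N\ge2$, there is a $(3,N,3,r)$-network for some $r>0$.
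\end{lem}

\begin{proof}
Join the three inputs into a circle by arcs of length $5\pi/6$. Put $\delta=5\pi/(16N)\le\pi/4$. Starting at an input, mark $4N$ points on the circle with spacing $2\delta$. Join each antipodal pair of marked points by an arc of length $\pi-\delta$. A simple cycle through exactly one new arc has length at least $\pi-\delta+5\pi/4\ge2\pi$. One through two or more has length at least $2(\pi-\delta)+4\delta$. The $2N$ midpoints of the new arcs have mutual distances at least $(\pi-\delta)+2\delta=\pi+\delta$.

Now split these midpoints into $N$ pairs, and join each pair by an arc of length $\pi-\delta$. The outputs are the midpoints of these last arcs. A simple cycle through such an arc, or a simple path between two outputs, travels at least $\pi-\delta$ in the last arcs and at least $\pi+\delta$ in the previous graph.
\end{proof}

The following lemma squares the number of outputs with a small loss of gain. It uses the greedy attachment of Goodwin and Lytchak, with degrees that grow with the number of inputs.

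\begin{lem}
\label{lem:square}
For all integers $g\ge8$ and $b\ge4g$, there is a $(2^b,2^{2b},16g,e^{-64\pi^2/g})$-network.
\end{lem}

\begin{proof}
Put $N=2^b$, $a=\lfloor b/(4g)\rfloor$, $q=2^a$ and $\Delta=8q$. Since $a\ge1$ and $a\ge b/(8g)$,
\[
\Delta^g\le2^{4ag}\le N,\qquad q^{16g}\ge N^2.
\]
We first work with edges of length one. If all degrees are at most $\Delta$, the number of vertices at distance less than $g$ from a given vertex is at most
\begin{equation}
\label{eq:ball}
1+\Delta+\dots+\Delta^{g-1}\le N/2.
\end{equation}

We build layers $U_0,\dots,U_{16g}$ with $|U_j|=Nq^j$, starting from $N$ isolated inputs. The vertices of $U_{j+1}$ are added one at a time. Each is joined to two parents in $U_j$ which have fewer than $4q$ children so far, and which are at distance at least $g$ in the current graph. All degrees then stay at most $4q+2\le\Delta$, and no cycle of length less than $g$ is created.

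Such parents always exist. As long as fewer than $q|U_j|$ children have been added, fewer than $|U_j|/2$ vertices of $U_j$ have $4q$ children. More than $N/2$ vertices are therefore available, and by \eqref{eq:ball} two of them are at distance at least $g$.

The last layer has at least $N^3$ vertices. By \eqref{eq:ball}, a greedy selection finds $N^2$ of them at mutual distance at least $g$. These are the outputs.

Finally, give every edge the length $\theta=2\pi/g\le1$. The girth and the distances between outputs are now at least $2\pi$, and each child is the midpoint of an arc of length $2\theta<\pi$. Since $\cos\theta\ge1-\theta^2/2\ge e^{-\theta^2}$, the outputs have gain $(\cos\theta)^{16g}\ge e^{-64\pi^2/g}$.
\end{proof}

We now turn separated outputs into sign patterns.

\begin{lem}
\label{lem:glue}
If a $(K,2^n,h,r)$-network exists with $r>0$, then $K$ experts shatter $n$ points with margin $r$ at depth $h+1$.
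\end{lem}

\begin{proof}
Let $\Gamma$ be the network, with inputs $u_1,\dots,u_K$. Index its outputs as $v_\sigma$, for $\sigma\in\{-1,1\}^n$.

\emph{Step 1: the space.} Take $n$ disjoint copies of $\Gamma$ and two further points $p_{-1}$ and $p_1$. For every $t$ and $\sigma$, identify the point $v_\sigma$ of the $t$-th copy with $p_{\sigma_t}$. Let $\Gamma'$ be the resulting rational graph, and let $\iota_t:\Gamma\to\Gamma'$ be the map given by the $t$-th copy.

A simple cycle of $\Gamma'$ that avoids $p_{\pm1}$ lifts to a simple cycle of $\Gamma$. Cut any other simple cycle at its visits to $p_{\pm1}$. Each part lifts to one copy of $\Gamma$, either as a path between distinct outputs or as a simple cycle. In all cases the length is at least $2\pi$. The same argument gives $d_{\Gamma'}(p_{-1},p_1)\ge2\pi$.

Thus $B(\Gamma')$ is a piece of $\M_*$. The radii over $p_{\pm1}$ form a geodesic segment, which we identify with $[-1,1]$ by $(a,p_{\pm1})\mapsto\pm a$. Set
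\[
m_t:=\big((1,\iota_tu_1),\dots,(1,\iota_tu_K)\big).
\]

\emph{Step 2: the rules.} We claim that for every $w\in\Gamma$ there are a rule $\psi_w$ of depth at most $\mathrm{depth}(w)$ and a number $a_w\in[\mathrm{gain}(w),1]$, neither depending on $t$, such that
\[
\psi_w(m_t)=(a_w,\iota_tw)\qquad(1\le t\le n).
\]
For an input, take the corresponding variable. Next let $w$ be interior to an arc of length $\alpha$ attached at $u$ and $v$, and assume the claim for $u$ and $v$. The closed arc is shorter than $\pi$, so it contains at most one output. Hence $\iota_t$ is injective on it, and the part of $B(\Gamma')$ over its image is a convex planar sector of angle $\alpha$.

In this sector, the chord from $(a_u,\iota_tu)$ to $(a_v,\iota_tv)$ meets the radius over $\iota_tw$ at some parameter $s$ and at some distance $a_w\le1$ from $o$. Both numbers depend only on $a_u$, $a_v$, $\alpha$ and the position of $w$ on the arc. Projecting the chord onto the bisector of the sector gives
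\[
a_w\ge\cos(\alpha/2)\min\{a_u,a_v\}\ge\mathrm{gain}(w).
\]
So $\psi_w:=\psi_u\#_s\psi_v$ proves the claim.

\emph{Step 3: the margin.} Write $a_\sigma=a_{v_\sigma}\ge r$. By Step 2, $\psi_{v_\sigma}(m_t)=a_\sigma\sigma_t$ for every $t$. The rule
\[
\varphi_\sigma:=\psi_{v_\sigma}\#_s\psi_{v_{-\sigma}},\qquad s=\frac{a_\sigma-r}{a_\sigma+a_{-\sigma}},
\]
has depth at most $h+1$ and satisfies $\varphi_\sigma(m_t)=r\sigma_t$.
\end{proof}

We can now prove the theorem. Let $J=\lceil\log_2n\rceil\le3\ln n$, and let $G\ge g_0\ge8$ be integers. Compose the networks of Lemma \ref{lem:square} with parameters
\[
b_j=2^{j+2}g_0,\qquad g_j=\min\{2^jg_0,G\}\qquad(0\le j<J).
\]
This is allowed because $b_j\ge4g_j$ and $b_{j+1}=2b_j$. The last network has at least $2^n$ outputs, and $\sum_j1/g_j\le2/g_0+J/G$. By Lemma \ref{lem:compose} we obtain a network with parameters
\begin{equation}
\label{eq:net}
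\Big(2^{4g_0},\ 2^n,\ 16JG,\ \exp\big(-64\pi^2(2/g_0+J/G)\big)\Big).
\end{equation}
When $g_0=8$, we may put the network of Lemma \ref{lem:base}, with $N=2^{32}$, in front of it. This reduces the number of inputs to three, adds $3$ to the depth, and multiplies the gain by an absolute positive constant.

For the first statement, take $g_0=\max\{8,\lfloor\frac14\log_2K\rfloor\}$ and $G=Jg_0$. Then \eqref{eq:net} has depth at most $16J^2g_0$ and gain at least $e^{-192\pi^2/g_0}$. If $K\ge2^{32}$, it has at most $K$ inputs. If $K<2^{32}$, we reduce to three inputs as above, and the constant factor is absorbed in $C_0$ because $\ln K$ is bounded. Lemma \ref{lem:glue} concludes.

For the second statement, take $C_0$ large enough that $h\ge132J$. Put $g_0=8$ and $G=\lfloor(h-4)/(16J)\rfloor$, so that $G\ge8$ and $G\ge h/(32J)$. After reduction to three inputs, the depth is at most $h-1$ and the gain is at least an absolute constant times $\exp(-2048\pi^2J^2/h)$. Lemma \ref{lem:glue} again concludes. \qed

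\medskip
Step 2 also applies to $\Gamma$ itself, with no identifications. For the network of the first statement, it shows that the hull of the points $(1,u_k)$ in $B(\Gamma)$ contains the $2^n$ points $(a_\sigma,v_\sigma)$. Their mutual distances are at least $2r_K$, as claimed after Theorem \ref{thm:cover}.

\subsection{Proof of Theorem \ref{thm:cover}}

Fix $\lambda>0$ and let $F=\Phi_\lambda+\frac\lambda2d^2(o,\cdot)$, with $\Phi_\lambda$ as in \eqref{eq:phi}. Let $w$ be the midpoint of two points $u$ and $v$, and put $\eta=d(u,v)/2$. Write
\[
d(u,x_k)=a_k+\delta_k,\qquad d(v,x_k)=a_k-\delta_k.
\]
Then $|\delta_k|\le\eta$ by the triangle inequality, and $a_k\ge d(w,x_k)$ by \eqref{eq:conv}. Hence
\[
S:=-\frac1\lambda\ln\Big(\frac1K\sum_ke^{-\lambda a_k}\Big)\ge\Phi_\lambda(w).
\]
Let $q$ be the probability vector proportional to $(e^{-\lambda a_k})_k$, and let $\bar\delta=\sum_kq_k\delta_k$. Hoeffding's lemma gives
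\[
\Phi_\lambda(u)=S-\frac1\lambda\ln\sum_kq_ke^{-\lambda\delta_k}\ge S+\bar\delta-\frac{\lambda\eta^2}2,
\]
and likewise $\Phi_\lambda(v)\ge S-\bar\delta-\lambda\eta^2/2$. Therefore
\[
\Phi_\lambda(w)\le\frac{\Phi_\lambda(u)+\Phi_\lambda(v)}2+\frac{\lambda\eta^2}2.
\]
By \eqref{eq:npc}, $d^2(o,w)\le\frac12(d^2(o,u)+d^2(o,v))-\eta^2$. Together these give $F(w)\le\frac12(F(u)+F(v))$. As $F$ is continuous, it is geodesically convex.

At each $x_k$ we have $F\le(\ln K)/\lambda+\lambda/2$, so the same bound holds on the closed convex hull. For $y$ in this hull,
\[
\min_kd(y,x_k)\le\Phi_\lambda(y)\le\frac{\ln K}\lambda+\frac\lambda2\big(1-d^2(o,y)\big).
\]
Taking the infimum over $\lambda$ proves the first assertion. If $d(o,y)>\rho_K$, it gives $\min_kd^2(y,x_k)\le2\ln K\,(1-\rho_K^2)=\rho_K^2$, which proves the second. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Lower bounds.} Suppose that $K$ experts shatter $T$ points with margin $r$, and use the tuples $m_1,\dots,m_T$ as advice. Fix $a\in[r,1]$ and let $z_t=a\sigma_t$, where the $\sigma_t$ are independent uniform signs. For every point $m$ of the space, $d(m,a)+d(m,-a)\ge2a$, so
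\begin{equation}
\label{eq:coin}
\tfrac12d^2(m,a)+\tfrac12d^2(m,-a)\ge a^2.
\end{equation}
Since $\hat m_t$ is independent of $\sigma_t$, the expected loss of any forecaster is at least $a^2T$. The rule $\varphi_\sigma$ has loss $(a-r)^2T$. For some $\sigma$, therefore,
\begin{equation}
\label{eq:lower}
R_T\ge\big(a^2-(a-r)^2\big)T.
\end{equation}
By Theorem \ref{thm:shatter} we may take $r=r_K$. The choices $a=1$ and $a=r_K$ give the two bounds.

\emph{Upper bounds.} The space $(\M^T,\bar d)$ is an NPC ball centered at the constant sequence $x_0=(o,\dots,o)$. Fix a rule $\varphi$, and put
\[
x_k=(m_{k,t})_{t\le T},\qquad y=(\varphi(m_t))_{t\le T},\qquad z=(z_t)_{t\le T},\qquad\varepsilon=\bar d(y,z).
\]
The point $y$ lies in the convex hull of $x_1,\dots,x_K$. Theorem \ref{thm:cover} and the bound $\bar d(x_0,z)\le1$ give
\begin{equation}
\label{eq:oracle}
\min_{0\le k\le K}\bar d^2(x_k,z)\le\min\{1,(\varepsilon+\rho_K)^2\}\le\varepsilon^2+1-(1-\rho_K)^2.
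\end{equation}
For the last inequality, use the first term of the minimum if $\varepsilon\ge1-\rho_K$ and the second otherwise. Multiplying by $T$, applying Theorem \ref{thm:ewa} and taking the infimum over $\varphi$ gives the general bound. In the realizable case we may take $\varepsilon=0$, and the middle term of \eqref{eq:oracle} is $\rho_K^2$.

The final assertion follows from $1-r_K\le C_0/\ln K$ and $1-\rho_K\ge\frac12(1-\rho_K^2)=1/(2+4\ln K)$. \qed

\subsection{Proof of Theorem \ref{thm:depth}}

Since $x\#_sx=x$, a rule of depth at most $h$ can be written as a full binary tree with $2^h$ leaves and $2^h-1$ parameters. Round each parameter to the nearest multiple of $1/(hT)$. By \eqref{eq:conv}, and because the diameter is at most $2$, each level adds at most $1/(hT)$ to the error. The prediction thus moves by at most $1/T$, and the cumulative loss by at most $4$. There are at most $(K(hT+1))^{2^h}$ rounded rules. Using them as the experts in Theorem \ref{thm:ewa} gives the upper bound.

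For the lower bound, use the second statement of Theorem \ref{thm:shatter} in the argument for \eqref{eq:lower}, with $a=1$, and note that $1-(1-r)^2\ge r$. \qed

\subsection{Proof of Corollary \ref{cor:agg}}

Partition $\mathbb N$ into blocks of sizes $N=2,3,\dots$. At the $t$-th point of the block of size $N$, let $(f_1,\dots,f_K)$ be the tuple $m_t$ given by the first statement of Theorem \ref{thm:shatter} for $N$ points. For $\sigma\in\{-1,1\}^N$, let $P_\sigma$ be the law under which $X$ is uniform on this block and $Y=\sigma_X$, an endpoint of the corresponding segment. The hull contains a predictor of risk $(1-r_K)^2$.

Now draw $\sigma$ uniformly. With probability at least $1-n/N$, the test point $X$ does not occur in the sample. Given the sample and such an $X$, the sign $\sigma_X$ is uniform. By \eqref{eq:coin}, the risk of any estimator, averaged over $\sigma$, is at least $1-n/N$. Letting $N\to\infty$ proves the lower bound.

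For the upper bound, apply the online-to-batch conversion of the EWA forecaster to $o,f_1,\dots,f_K$. By \citet[Corollary 3.5 and Section 3.3]{Par20}, its risk exceeds the smallest of their risks by at most $8\ln(K+1)/(n+1)$. It remains to apply \eqref{eq:oracle} in the NPC ball $L^2(P;\M)$, with $x_k=f_k(X)$ and $z=Y$. \qed

\subsection{Proof of Corollary \ref{cor:compact}}

Rules are $1$-Lipschitz maps $\M^K\to\M$. If $\M$ is compact, the Arzel\`a--Ascoli theorem gives, for every $\varepsilon>0$, a finite $\varepsilon$-net of rules in the uniform metric. If its size is $N_\varepsilon$, Theorem \ref{thm:ewa} gives $V_T(\M,K)\le4\varepsilon T+8\ln N_\varepsilon$. Hence $V_T(\M,K)=o(T)$.

For each $T\ge2$, take the compact piece in which three experts shatter $T$ points with margin $r_3$, and multiply its metric by $s_T=\min\{1,\sqrt{\varepsilon_T/r_3}\}$. Glue these spaces at $o$. The result is an NPC ball, and it is compact because $s_T\to0$. The argument for \eqref{eq:lower} gives $V_T\ge s_T^2r_3T$, which equals $\varepsilon_TT$ for large $T$. \qed

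\subsection{Proof of Theorem \ref{thm:tripod}}

Fix $J\ge1$ and signs $\epsilon_1,\dots,\epsilon_J$. Put $u_j=j/J$, and let $\epsilon(u)=\epsilon_j$ on $(u_{j-1},u_j]$. The recursion
\[
y_0=e(x),\qquad y_j=y_{j-1}\#_{1/(J+j)}\,\epsilon_j
\]
expresses $y_J$ as $\varphi(e(x),-1,1)$ for a rule $\varphi$ that does not depend on $x$. We claim that
\[
y_j=e\Big(\frac{x-u_j}{1+u_j}\Big)\quad\mbox{if }u_j\le x,\qquad
y_j=\frac1{1+u_j}\int_x^{u_j}\epsilon(u)\,\mathrm du\quad\mbox{if }u_j\ge x.
\]
This holds for $j=0$. Step $j$ multiplies the distance to $\epsilon_j$ by $(1+u_{j-1})/(1+u_j)$. If $u_{j-1}\le x$, this distance goes from $(1+x)/(1+u_{j-1})$ to $(1+x)/(1+u_j)$. The new point is then $e((x-u_j)/(1+u_j))$ when $u_j\le x$, and $\epsilon_j(u_j-x)/(1+u_j)$ otherwise. If $u_{j-1}\ge x$, the step takes place in $[-1,1]$ and reads $(1+u_j)y_j=(1+u_{j-1})y_{j-1}+\epsilon_j/J$. The claim follows by induction, and so
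\begin{equation}
\label{eq:integral}
\varphi(e(x),-1,1)=\frac12\int_x^1\epsilon(u)\,\mathrm du\qquad(0\le x\le1).
\end{equation}
Given $f$, choose the signs from right to left so that each step moves the right-hand side of \eqref{eq:integral} towards the value of $f$ at the next grid point. The error is then at most $1/(2J)$ on the grid, and at most $1/J$ everywhere. This proves the first assertion.

Now let $p=\lfloor T^{1/3}\rfloor$ and $J=2p$. For $\sigma\in\{-1,1\}^p$, choose $(\epsilon_{2i-1},\epsilon_{2i})=(-\sigma_i,\sigma_i)$. By \eqref{eq:integral}, the corresponding rule takes the value $\sigma_i/(4p)$ at $x_i=(2i-1)/(2p)$.

For each $i\le p$, give the advice $(e(x_i),-1,1)$ for $p^2$ rounds, with independent uniform outcomes in $\{-1,1\}$. In the remaining $T-p^3$ rounds, let all advice and outcomes be $o$. By \eqref{eq:coin}, any forecaster has expected loss at least $p^3$.

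Let $S_i$ be the sum of the outcomes in the $i$-th block. The rule with $\sigma_iS_i=|S_i|$ for all $i$ has loss
\[
\sum_{i=1}^p\Big(p^2+\frac1{16}-\frac{|S_i|}{2p}\Big).
\]
H\"older's inequality gives $\E|S_i|\ge(\E S_i^2)^{3/2}(\E S_i^4)^{-1/2}\ge p/\sqrt3$. The expected regret is therefore at least $p\big(\frac1{2\sqrt3}-\frac1{16}\big)\ge p/5$. \qed

\end{document}
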